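# Batch-Specific Quantile Levels Are Worth at Most Three Common Levels in Divide-and-Conquer Quantile-Matched Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-matched composite of Chen and Lin (2022) estimates a regression mean under asymmetric errors by fitting different quantile levels on different data batches. We study how much this freedom can gain over using one set of levels on every batch. The criterion is the asymptotic variance at a common bandwidth. Levels and weights are tuned to the error density, which is positive and has a bounded continuous derivative.

For every such density and any number of batches, a design using $J$ levels per batch on average is matched or beaten by $J+3$ common levels, and three cannot be replaced by two. Hence, with $J\ge4$ levels on each batch, batch-specific levels divide the best common-level variance by at most $J/(J-3)$. We construct unimodal densities showing that this factor is best possible when $3$ divides $J$, and correct up to $O(J^{-2})$ otherwise. For $J=2,3$ the gain is unbounded. With $d$ smooth matching constraints, $2d+1$ extra levels suffice, and this number is again best possible for polynomial constraints.

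## 1 Introduction

### 1.1 Problem setup and article frame

In divide-and-conquer (DC) estimation, each machine analyzes one data batch and a center combines the results. When the errors are asymmetric, local quantile fits are generally biased for the regression mean. Chen and Lin (2022) remove this bias by matching the aggregation weights to the quantile levels. Their method differs from ordinary DC in letting the levels change from batch to batch.

They optimize the weights, but use an equally spaced grid of levels. Their estimator can therefore be improved further by optimizing the levels on every batch. This leads to the following question:

- *When all levels and weights are chosen optimally, how much efficiency is due to using different levels on different batches?*

With $m$ batches and $J$ levels on each, the center sees as many as $mJ$ distinct levels. One might expect a comparable common set to grow with $m$, or at least to be a multiple of $J$. Under the variance criterion of Chen and Lin, the answer is much smaller:

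- *Three more common levels always suffice, however many batches there are.*

The rest of this section reviews earlier work and lists the contributions. Section 2 defines the designs and their efficiencies. Section 3 states the bounds and their sharpness. All proofs are in the Appendix.

### 1.2 Related works

Composite quantile regression was introduced by Zou and Yuan (2008) and localized by Kai, Li and Zou (2010). Sun, Gai and Lin (2013) chose weights that remove the bias under asymmetric errors, and Chen and Lin (2022) combined this device with batch-specific levels. The DC quantile process of Volgushev, Chao and Cheng (2019) uses common levels.

For a single sample, choosing the levels is the optimal spacing problem; see Ogawa (1951) and Eubank (1981). The information formula in Section 2.3 comes from that literature.

For several batches, choosing the levels is a $c$-optimal design problem whose design points are sets of levels. Elfving's theorem (Elfving, 1952), in its multiresponse form (Sagnol, 2011), shows that two kinds of batch suffice. The union of their level sets replaces $J$ batch-specific levels by $2J$ common ones, or by $(d+1)J$ under $d$ constraints. This is the best general bound we know from earlier work, and it does not compare the two strategies at equal $J$.

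A related question is whether the sensors in a network should use identical quantizers. Tsitsiklis (1988) bounded the number of sensor types needed for asymptotically optimal detection. Vempaty et al. (2014) and Zhang et al. (2016) studied identical quantizers for estimation. Kumar and Vatedka (2025) used two groups of one-bit sensors to handle an unknown scale. We know of no additive bound on the number of extra thresholds in this literature.

Our upper bound uses the theorem of Hobby and Rice (1965). The idea of halving repeatedly and keeping the half with fewer pieces is due to Stromquist and Woodall (1985); see also Goldberg and Li (2022). We apply it to a whole list of step functions at once, while accounting for the jumps they already have.

### 1.3 Our main contributions

All results concern the first-order variance at a common bandwidth, under Assumptions 1 and 2 below. Levels and weights may depend on the error density.

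1) *An additive bound.* Under $d$ matching constraints, $J+2d+1$ common levels are at least as efficient as any design with $J$ levels per batch on average. The new levels lie within the range of the old ones, so no more extreme quantiles are needed.

2) *A limit on the gain.* For the constraint of Chen and Lin, where $d=1$, no choice of $J\ge4$ levels per batch has variance below $1-3/J$ times the optimum over $J$ common levels.

3) *Sharpness.* For polynomial constraints, which include theirs, the number $2d+1$ in 1) cannot be reduced, even for unimodal errors. The factor in 2) is best possible when $3\mid J$, and no positive factor works for $J=2,3$.

4) *Simultaneous estimation.* For $d=1$, there are $J+5$ common levels that match the entire information matrix for location and scale.

### 1.4 Notations

The error has density $f$, distribution function $F$ and quantile function $Q$. A finite set $T\subset(0,1)$ divides $(0,1)$ into $|T|+1$ intervals, called its *cells*. Step functions have finitely many jumps and are right-continuous, and $N(\psi)$ is the number of jumps of $\psi$ in $(0,1)$. Integrals without limits are over $(0,1)$. We write $A\succeq B$ when $A-B$ is positive semidefinite.

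## 2 Methodology

### 2.1 Model and data sets

Consider $n$ independent observations from
$$Y=\mu(X)+\sigma(X)\varepsilon ,$$
where $\varepsilon$ is independent of $X$. The data are divided into $m$ batches, and batch $i$ holds a share $p_i>0$. For each $\tau$ in a finite set $T_i\subset(0,1)$, it computes the local linear quantile estimator $\widehat\mu_i(x;\tau)$ with bandwidth $h$.

We call $D=(p_i,T_i)_{i=1}^m$ a *design* and $\sum_ip_i|T_i|$ its *cost*. For equal batches, the cost is the average number of quantile fits per machine. Empty sets $T_i$ are allowed.

### 2.2 Quantile-matched composites and their efficiency

The global estimator is $\widehat\mu(x)=\sum_i\sum_{\tau\in T_i}\omega_{i\tau}\widehat\mu_i(x;\tau)$. Given functions $r_1,\dots,r_d$, the weights are *matched* if
$$\sum_{i,\tau}\omega_{i\tau}=1,\qquad \sum_{i,\tau}\omega_{i\tau}r_l(\tau)=0\quad(l=1,\dots,d).\tag{1}$$
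Chen and Lin use $d=1$ and $r_1=Q$, which cancels the bias $\sigma(x)Q(\tau)$. Further constraints cancel further level-dependent terms of known shape.

The variance factor is
$$V(D,\omega)=\sum_{i=1}^m\frac1{p_i}\sum_{\tau,\tau'\in T_i}\omega_{i\tau}\omega_{i\tau'}\frac{\tau\wedge\tau'-\tau\tau'}{f(Q(\tau))f(Q(\tau'))}.\tag{2}$$
In the setting of Chen and Lin (2022, Section 3), the leading smoothing bias is the same for all matched composites. The asymptotic variance is $V$ times that of the full-data local linear estimator. At optimal bandwidths, the asymptotic relative efficiency (ARE) against that estimator is $V^{-4/5}$. These facts motivate the criterion; our theorems are exact statements about (1) and (2).

Define the *efficiency* $E(D)$ as the reciprocal of the least value of $V$ over matched weights. Set $E(D)=0$ if there are no matched weights.

### 2.3 The optimal weights

Put
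$$G(\tau)=(G_0(\tau),\dots,G_d(\tau))^\top=f(Q(\tau))\,(1,r_1(\tau),\dots,r_d(\tau))^\top,$$
with the convention $G(0)=G(1)=0$. Define the information matrices
$$M(T)=\sum_{\text{cells }(u,v)\text{ of }T}\frac{(G(v)-G(u))(G(v)-G(u))^\top}{v-u},\qquad M(D)=\sum_ip_iM(T_i).$$
Optimizing the weights gives the generalized least squares formula
$$E(D)=\min\{c^\top M(D)c:\ c=(c_0,\dots,c_d)^\top,\ c_0=1\},\tag{3}$$
which is verified in Lemma 5. If every $T_i$ equals $T$, the efficiency does not depend on the shares, and we write it as $E(T)$.

### 2.4 The choices of quantile levels

We compare common designs, multilevel designs and designs with a given average cost:
$$E^{\rm c}_J=\sup_{|T|\le J}E(T),\qquad E^{\rm m}_J=\sup_{\max_i|T_i|\le J}E(D),\qquad E^{\rm a}_\kappa=\sup_{\sum_ip_i|T_i|\le\kappa}E(D).$$
The last two suprema also range over $m$ and the shares. Clearly $E^{\rm c}_J\le E^{\rm m}_J\le E^{\rm a}_J$. For $d=1$ and $r_1=Q$, the middle quantity is the best efficiency available to the Chen–Lin estimator at a common bandwidth.

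## 3 Theoretical Properties

### 3.1 Regularity conditions

**Assumption 1.** The error has mean zero and variance one. Its density is strictly positive on $\mathbb R$ and has a bounded continuous derivative.

**Assumption 2.** We have $d\ge1$, and $r_1,\dots,r_d$ are continuously differentiable on $(0,1)$.

Assumption 1 is the error condition of Chen and Lin. It implies Assumption 2 for the *polynomial constraints* $r_l=Q^l$. Throughout, write
$$s=2d+1 .$$

### 3.2 Reduction to common levels

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $J\ge0$ be an integer, and let $D$ have cost at most $J$ and all its levels in $[a,b]\subset(0,1)$. Then there is a set $T\subset[a,b]$ with*
$$|T|\le J+2d+1\qquad\text{and}\qquad E(T)\ge E(D).$$
*In particular, $E^{\rm m}_J\le E^{\rm a}_J\le E^{\rm c}_{J+s}$.*

Because the theorem restricts only the average cost, it also gives a comparison at equal $J$.

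**Corollary 2.** *Under Assumptions 1 and 2, for integers $J>s$ and $0\le k\le J-s$,*
$$E^{\rm a}_J-E^{\rm c}_J\le\frac{s}{J-k}\,\bigl(E^{\rm a}_J-E^{\rm a}_k\bigr).\tag{4}$$
*Taking $k=0$ gives*
$$E^{\rm m}_J\le E^{\rm a}_J\le\frac{J}{J-s}\,E^{\rm c}_J.\tag{5}$$

**Remark 1.** For a fixed density the gain is often of smaller order. Suppose $E_\infty=\sup_JE^{\rm c}_J$ is finite. By Theorem 1 and (4), for $J\ge2s$,
$$E^{\rm a}_J-E^{\rm c}_J\le\frac{2s}{J}\bigl(E_\infty-E^{\rm c}_{\lfloor J/2\rfloor}\bigr)=o(1/J).$$
If the common designs converge at rate $J^{-2}$, batch-specific levels add only $O(J^{-3})$.

A few more levels preserve the information about all parameters at once.

**Theorem 3.** *Under the conditions of Theorem 1, there is a set $T\subset[a,b]$ with $|T|\le J+(d+1)(d+2)-1$ and $M(T)\succeq M(D)$.*

For $d=1$ and $r_1=Q$, one set of at most $J+5$ levels therefore serves for $\mu(x)$, $\sigma(x)$ and all their linear combinations.

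**Remark 2.** With efficiency given by (3), the proofs of Theorems 1 and 3 use only that $G$ is continuously differentiable on $(0,1)$. They thus apply to sensors with independent observations from a continuous, strictly increasing distribution function $F_\vartheta$, where $\vartheta\in\mathbb R^{d+1}$.

Fix $\vartheta$ and let $G(\tau)$ be $\nabla_\vartheta F_\vartheta(y)$ evaluated at $y=F_\vartheta^{-1}(\tau)$. Then $M(T)$ is the Fisher information of the quantizer with thresholds $F_\vartheta^{-1}(T)$. If $G$ is continuously differentiable, identical quantizers with $J+2d+1$ thresholds can match, at $\vartheta$, the Cramér–Rao bound for a given coordinate of any network averaging $J$ thresholds.

### 3.3 Sharpness

Let $\mathcal U$ be the class of unimodal densities satisfying Assumption 1. Under polynomial constraints the single level $F(0)$ is matched, so $E_J^{\rm c}>0$ for $J\ge1$.

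**Theorem 4.** *Let $d\ge1$ and $r_l=Q^l$ for $l=1,\dots,d$.*

*(i) For every integer $J\ge s$ and every real $\kappa>J-s$,*
$$\sup_{f\in\mathcal U}\frac{E^{\rm a}_\kappa}{E^{\rm c}_J}=\frac{\kappa}{J-s},$$
*where the right side is infinite if $J=s$. Hence $2d+1$ cannot be replaced by $2d$ in Theorem 1, for any integer cost of at least one.*

*(ii) Let $\rho_J=\sup_{f\in\mathcal U}E^{\rm m}_J/E^{\rm c}_J$. Then $\rho_J=\infty$ for $2\le J\le s$. For $J>s$, with $\nu=J-\lfloor J/s\rfloor$,*
$$\frac{\nu}{\nu-2d}\le\rho_J\le\frac{J}{J-s}.$$
*The two bounds coincide when $s$ divides $J$. For fixed $d$, they give $\rho_J=1+s/J+O(J^{-2})$.*

*(iii) For every $J\ge2$, some $f\in\mathcal U$ has $E^{\rm m}_J>E^{\rm c}_{J+2d-1}$.*

For $d=1$, the examples work as follows. The density has a very steep rise near a point $x_1$, and two levels straddling it determine $\mu+\sigma x_1$ almost exactly. A multilevel design assigns these two levels to a small share of the data, whereas a common design must spend them on every batch. The remaining information comes in groups that use three levels each, and giving up two levels costs as much as a whole group.

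**Remark 3.** The examples for (ii) and (iii) work with equal batches. Those for (i) use unequal numbers of levels and leave some batches idle. When every batch is limited to $J$ levels, two points remain open: the exact value of $\rho_J$ when $J>s$ and $s\nmid J$, and whether the least sufficient number of extra levels is $2d$ or $2d+1$.

### 3.4 Asymptotic relative efficiency

For the Chen–Lin constraint and $J\ge4$, (5) shows that batch-specific levels multiply the best common-level ARE by at most $(J/(J-3))^{4/5}$. The table evaluates the bounds, with the last row rounded up.

| $J$ | 2, 3 | 4 | 5 | 6 | 9 | 12 | 30 |
|---|---|---|---|---|---|---|---|
| Largest variance gain $\rho_J$ | $\infty$ | 3 to 4 | 2 to 2.5 | 2 | 3/2 | 4/3 | 10/9 |
| Upper bound on ARE gain | none | 3.04 | 2.09 | 1.75 | 1.39 | 1.26 | 1.09 |

## A Lemmas and Proofs

We use one external result.

**Hobby–Rice theorem.** *If $\Delta:[0,H]\to\mathbb R^q$ is integrable, there is a step function $\chi:[0,H]\to\{-1,1\}$ with at most $q$ sign changes such that $\int_0^H\chi\Delta=0$.*

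Fix $[a,b]\subset(0,1)$ containing the levels of the design. Define
$$g=(g_0,\dots,g_d)^\top=\begin{cases}G(a)/a&\text{on }(0,a),\\ G'&\text{on }(a,b),\\ -G(b)/(1-b)&\text{on }(b,1).\end{cases}$$
Then $g$ is bounded, $\int g=0$, and $\int_0^\tau g=G(\tau)$ for $\tau\in[a,b]$. Let $\Pi_T$ be the orthogonal projection in $L^2(0,1)$ that averages over the cells of $T$. For $T\subset[a,b]$,
$$M(T)=\int(\Pi_Tg)(\Pi_Tg)^\top=\int(\Pi_Tg)\,g^\top.\tag{6}$$

**Lemma 5.** *Formula (3) holds. If $c^*$ attains its minimum and $\psi_i=\Pi_{T_i}(c^{*\top}g)$, then*
$$\sum_ip_i\int\psi_i\,g=E(D)\,\mathbf e,\qquad\sum_ip_i\int\psi_i^2=E(D),\tag{7}$$
*where $\mathbf e=(1,0,\dots,0)^\top$. Moreover, $E^{\rm a}_\kappa<\infty$ for every $\kappa$.*

*Proof.* A positive semidefinite quadratic form attains its minimum $E^*$ on $\{c_0=1\}$. The first-order condition is $M(D)c^*=E^*\mathbf e$. By (6), this gives (7) with $E^*$ in place of $E(D)$.

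Associate with the weights the functions
$$\phi_i(u)=\frac1{p_i}\sum_{\tau\in T_i}\omega_{i\tau}\frac{1\{u<\tau\}-\tau}{G_0(\tau)}.$$
As the weights vary, $\phi_i$ ranges over all mean-zero functions constant on the cells of $T_i$. Equations (2) and (1) become
$$V=\sum_ip_i\int\phi_i^2,\qquad \sum_ip_i\int\phi_i\,g=\mathbf e.$$
For matched weights, the Cauchy–Schwarz inequality gives
$$1=\sum_ip_i\int\phi_i\psi_i\le\sqrt{VE^*}.$$
If $E^*=0$, there are thus no matched weights. Otherwise $\phi_i=\psi_i/E^*$ is matched and gives equality. Hence $E(D)=E^*$.

Finally, $(G_0^2)'=2f'(Q)$, and $G_0\ge0$ tends to zero at both endpoints. So
$$(G_0(v)-G_0(u))^2\le|G_0(v)^2-G_0(u)^2|\le2\|f'\|_\infty|v-u|.$$
Taking $c=\mathbf e$ in (3) gives $E^{\rm a}_\kappa\le2\|f'\|_\infty(\kappa+1)$. ∎

**Lemma 6 (splicing).** *Let $\mathcal Y$ be a finite set, and let $\Phi(y,\cdot):(0,1)\to\mathbb R^q$ be integrable for each $y\in\mathcal Y$, where $q\ge1$. For a $\mathcal Y$-valued step function $\psi$, write $\Phi[\psi]=\int\Phi(\psi(u),u)\,du$.*

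*Let $\psi_1,\dots,\psi_m$ be such functions and $(p_i)$ a probability vector, with $\sum_ip_iN(\psi_i)\le J$ for an integer $J$. Then some $\mathcal Y$-valued step function $\psi$ satisfies*
$$\Phi[\psi]=\sum_ip_i\Phi[\psi_i],\qquad N(\psi)\le J+2q-1.$$

*Proof.* **Halving a list.** Take $2H$ step functions $\alpha_1,\beta_1,\dots,\alpha_H,\beta_H$ with $N$ jumps in total. Lay the pairs end to end by defining
$$\Delta(j-1+u)=\Phi(\alpha_j(u),u)-\Phi(\beta_j(u),u),\qquad 0<u<1,\quad 1\le j\le H.$$
Let $\chi$ be given by the Hobby–Rice theorem. Let $\psi_j^+(u)$ equal $\alpha_j(u)$ where $\chi(j-1+u)=1$, and $\beta_j(u)$ elsewhere. Let $\psi_j^-$ make the opposite choice.

The vectors $\sum_j\Phi[\psi_j^+]$ and $\sum_j\Phi[\psi_j^-]$ add up to the total for the original list, and their difference is $\int_0^H\chi\Delta=0$. Each new list therefore has the same average of $\Phi$ as the original one.

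Away from the sign changes of $\chi$, the pair $(\psi_j^+,\psi_j^-)$ has as many jumps as $(\alpha_j,\beta_j)$. Each sign change adds at most two. One of the new lists thus has at most $N/2+q$ jumps. Passing to it raises the average number of jumps per function by at most $q/H$.

**Dyadic shares.** Suppose every $p_i$ is a multiple of $2^{-t}$. Form a list of length $2^t$ containing $2^tp_i$ copies of $\psi_i$, and halve it $t$ times. The remaining function has the required value of $\Phi$, and
$$N(\psi)\le J+q\left(2^{-(t-1)}+\dots+2^{-1}+1\right)<J+2q.$$
Since $N(\psi)$ and $J$ are integers, $N(\psi)\le J+2q-1$.

**General shares.** Relabel so that $\psi_1$ has the fewest jumps. Round $p_2,\dots,p_m$ down to multiples of $2^{-t}$ and give the remainder to $p_1$. This does not increase the average number of jumps. We obtain functions $\psi^{(t)}$ with at most $J+2q-1$ jumps and $\Phi[\psi^{(t)}]\to\sum_ip_i\Phi[\psi_i]$.

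Along a subsequence, the ordered list of values of $\psi^{(t)}$ is fixed and the jump points converge. The almost-everywhere limit has at most $J+2q-1$ jumps, and dominated convergence finishes the proof. ∎

**Lemma 7.** *For every scalar or vector step function $\psi$, there is a set $T\subset[a,b]$ with $|T|\le N(\psi)$ and $\int\psi\,g^\top=\int\psi\,(\Pi_Tg)^\top$.*

*Proof.* Obtain $T$ by moving each jump point of $\psi$ to the nearest point of $[a,b]$. A cell of $T$ containing a jump of $\psi$ in its interior must be $(0,a)$ or $(b,1)$, where $g$ is constant. On every cell, therefore, either $\psi$ or $g$ is constant, and the identity holds cell by cell. ∎

The next two lemmas provide the examples. For an absolutely continuous $\zeta:\mathbb R\to\mathbb R$ with $\zeta'\in L^2$, put
$$S_\zeta(k)=\sup_{u_1<\dots<u_k}\ \sum_{i=1}^{k-1}\frac{(\zeta(u_{i+1})-\zeta(u_i))^2}{u_{i+1}-u_i},\tag{8}$$
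with $S_\zeta(k)=0$ for $k\le1$. This is nondecreasing in $k$. Its square root is a seminorm in $\zeta$, bounded by $\|\zeta'\|_2$.

Call $\zeta$ a *ramp* if $\zeta(-\infty)=0$ and $\zeta'$ is continuous, nonnegative, compactly supported and not identically zero.

**Lemma 8.** *Let $\nu_1,\dots,\nu_H$ be positive integers, and for $k\ge0$ put*
$$S^*(k)=\max\Bigl\{\sum_{l=1}^H\min\{\nu_l,(k_l-1)_+\}:\ k_l\in\{0,1,\dots\},\ \sum_lk_l\le k\Bigr\}.$$
*There is a sequence of ramps along which $S_\zeta(k)\to S^*(k)$ for every $k\ge0$.*

*Proof.* Let $0<\delta<1/5$. Block $l$ starts at the integer $l$ and consists of consecutive pieces of lengths $\delta,\delta^2,\dots,\delta^{\nu_l}$. It lies in $[l,l+1/4]$. Let $\zeta(-\infty)=0$, and give $\zeta$ slope $\delta^{-j/2}$ on a piece of length $\delta^j$ and slope zero off the blocks.

Each piece contributes $1$ to $\int_{\mathbb R}\zeta'^2$, and the total rise is $O(\sqrt\delta)$. Choosing consecutive endpoints of pieces shows that $S_\zeta(k)\ge S^*(k)$.

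Conversely, take any $k$ points, of which $k_l$ lie in $I_l=[l-1/2,l+1/2)$. A nonzero term of (8) comes from an interval meeting some block $l$. If an endpoint is outside $I_l$, the interval has length at least $1/4$, and the term is $O(\delta)$.

At most $(k_l-1)_+$ intervals have both endpoints in $I_l$. By the Cauchy–Schwarz inequality, their terms sum to at most $\nu_l$. The rise over one such interval, of length $\lambda$, is at most
$$\sum_{j=1}^{\nu_l}\min\{\lambda\delta^{-j/2},\delta^{j/2}\}=\sqrt\lambda\sum_{j=1}^{\nu_l}\min\{y_j,1/y_j\},\qquad y_j=\sqrt\lambda\,\delta^{-j/2}.$$
At most one $y_j$ lies in $(\delta^{1/4},\delta^{-1/4})$. Each term is therefore at most $(1+\nu_l\delta^{1/4})^2$. It follows that $S_\zeta(k)\le S^*(k)+o(1)$ as $\delta\to0$.

Finally, approximate $\zeta'$ within $\delta$ in $L^2$ by a nonnegative continuous function of compact support. This gives a ramp and changes every $\sqrt{S_\zeta(k)}$ by at most $\delta$. ∎

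**Lemma 9.** *Let $r_l=Q^l$ and let $\zeta$ be a ramp. There are densities $f_\delta\in\mathcal U$ and numbers $A_\delta>0$ such that, as $\delta\to0$:*

*(a) $\limsup E^{\rm c}_J/A_\delta\le S_\zeta(J-2d)$ for every $J\ge1$;*

*(b) $\liminf E^{\rm m}_J/A_\delta\ge S_\zeta(J)$ for every $J\ge2$;*

*(c) $\liminf E^{\rm a}_\kappa/A_\delta\ge\kappa S_\zeta(k)/k$ for every integer $k\ge2$ and every $0<\kappa<k$.*

*Proof.* An increasing affine change of the argument of $\zeta$, or a rescaling of its values, multiplies all $S_\zeta(k)$ by one factor. So assume that $\zeta'$ is supported in $[0,1]$ and $\zeta(1)=1/(d+1)$. Likewise, rescaling the error preserves the constraints and multiplies all efficiencies by one factor. We may therefore postpone normalizing the variance and absorb that factor into $A_\delta$.

Below, $\delta$ is small, and the constants $C$ do not depend on $\delta$ or on the level sets.

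**Step 1: the density.** Fix $0<t_0<\dots<t_d<1/4$ and disjoint open intervals $W_j\subset(0,1/4)$ with $t_j\in W_j$. Put $\delta_0=\delta$ and $\delta_j=\delta^2$ for $j\ge1$. Define
$$Z_j(\tau)=\zeta\Bigl(\frac{\tau-t_j}{\delta_j}\Bigr),\qquad w=1+\sum_{j=0}^dZ_j\in[1,2],$$
$$Q(\tau)=\int_0^\tau\frac{du}{(1-u)w(u)}-\int_\tau^1\frac{du}{u\,w(u)}.$$
Then $Q$ increases from $-\infty$ to $\infty$, and $|Q(\tau)|\le|\log\tau|+|\log(1-\tau)|$. Fubini's theorem gives $\int Q=0$. So $Q$ is the quantile function of a centered law with finite variance and a positive density $f$, for which
$$G_0(\tau)=1/Q'(\tau)=\tau(1-\tau)w(\tau).$$
The derivative $f'=(G_0G_0')\circ F$ is continuous and bounded. Since $w$ is nondecreasing and constant on $[1/4,1)$, the function $G_0$ increases on $(0,1/2]$ and then decreases. Thus $f$ is unimodal.

**Step 2: separating the rises.** Put $x_j=Q(t_j)$. We have $Q'\ge2$ and $Q(1/4)\le\log(4/3)-\frac12\log4<0$. Hence the $x_j$ are bounded, and separated from one another and from zero, uniformly in $\delta$. Define
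$$P_j(x)=\prod_{l\ne j}(1-x/x_l),\qquad L_j=P_j(Q)\,G_0 .$$
Each $L_j$ tends to zero at both endpoints. The polynomials of degree at most $d$ with constant term one are exactly the sums $\sum_j\theta_jP_j$ with $\sum_j\theta_j=1$.

For a function $L$ on $[0,1]$, let
$$\|L\|_T^2=\sum_{\text{cells }(u,v)\text{ of }T}\frac{(L(v)-L(u))^2}{v-u}.$$
This defines a seminorm, which is at most $\|L'\|_2$ for absolutely continuous $L$. Formula (3) becomes
$$E(D)=\min_{\sum_j\theta_j=1}\ \sum_ip_i\Bigl\|\sum_j\theta_jL_j\Bigr\|_{T_i}^2.\tag{9}$$

Write $L_j=B_jw$, where $B_j(\tau)=\tau(1-\tau)P_j(Q(\tau))$. Then $B_j(t_l)=0$ for $l\ne j$, while $\beta_j=B_j(t_j)$ satisfies $1/C\le|\beta_j|\le C$. The derivative
$$B_j'=(1-2\tau)P_j(Q)+P_j'(Q)/w$$
is bounded in $L^2$ and on compact subsets of $(0,1)$, uniformly in $\delta$. Moreover,
$$(L_j-\beta_jZ_j)'=B_j'w+\sum_l\bigl(B_j-B_j(t_l)\bigr)Z_l'.$$
On the support of $Z_l'$, we have $|B_j-B_j(t_l)|\le C\delta_l$ and $|Z_l'|\le C/\delta_l$. The displayed derivative is thus bounded in $L^2$, and for every $T$,
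$$\bigl|\,\|L_j\|_T-|\beta_j|\,\|Z_j\|_T\,\bigr|\le C.\tag{10}$$

We also have
$$\|Z_j\|_T^2\le S_\zeta(|T\cap W_j|)/\delta_j+C.\tag{11}$$
The first term bounds the cells with both endpoints in $W_j$. Any other cell on which $Z_j$ is nonconstant has length at least $1/C$. The increments over these cells are nonnegative and sum to at most one, which gives the second term.

**Step 3: common designs.** Set $A_\delta=\beta_0^2/\delta$, and let $|T|\le J$. If $|T\cap W_j|\le1$ for some $j\ge1$, then (9)–(11) give $E(T)\le\|L_j\|_T^2\le C$. Otherwise $|T\cap W_0|\le J-2d$, and
$$E(T)\le\|L_0\|_T^2\le A_\delta\bigl(S_\zeta(J-2d)+o(1)\bigr)$$
uniformly in $T$. This proves (a).

**Step 4: batch-specific designs.** Fix $u_1<\dots<u_k$, and let $S$ be the corresponding sum in (8). Assign fixed positive shares $p_0,\dots,p_d$ to
$$T_0=\{t_0+\delta u_i:1\le i\le k\},\qquad T_j=\{t_j,t_j+\delta^2\}\quad(j\ge1),$$
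and leave any remaining share idle. For small $\delta$, we have $T_j\subset W_j$ for all $j$, and
$$\|Z_0\|_{T_0}^2\ge S/\delta,\qquad \|Z_j\|_{T_j}\ge\zeta(1)/\delta\quad(j\ge1).$$

Let $L=\sum_j\theta_jL_j$ with $\sum_j\theta_j=1$, and put $\Theta=\sum_j|\theta_j|\ge1$. By (10) and (11),
$$\|L\|_{T_j}\ge|\theta_j\beta_j|\,\|Z_j\|_{T_j}-C\Theta .$$
If $|\theta_j|\ge\delta^{1/4}\Theta$ for some $j\ge1$, then $\|L\|_{T_j}^2\ge\delta^{-3/2}/C$, which is of larger order than $A_\delta$. Otherwise,
$$\Theta\le1+2\sum_{j\ge1}|\theta_j|\le1+2d\,\delta^{1/4}\Theta.$$
In that case $\Theta$ and $\theta_0$ tend to one uniformly, and $\|L\|_{T_0}^2\ge A_\delta(S-o(1))$. By (9),
$$\liminf E(D)/A_\delta\ge p_0S.$$

Take $p_1=\dots=p_d=\eta$ small. For (b), choose $k=J$ and $p_0=1-d\eta$. For (c), choose $p_0=(\kappa-2d\eta)/k$; then the cost is $\kappa$, and the shares sum to at most one. Letting $\eta\to0$ and $S\to S_\zeta(k)$ proves both claims. ∎

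### A.1 Proof of Theorem 1

Take the functions $\psi_i$ of Lemma 5, for which $N(\psi_i)\le|T_i|$. Apply Lemma 6 with $q=d+1$ and
$$\Phi(y,u)=\bigl(2yg_0(u)-y^2,\ yg_1(u),\ \dots,\ yg_d(u)\bigr).$$
By (7), we obtain a step function $\psi$ with at most $J+2d+1$ jumps and
$$\int(2\psi g_0-\psi^2)=E(D),\qquad\int\psi g_l=0\quad(l=1,\dots,d).$$
Choose $T$ by Lemma 7. For every $c$ with $c_0=1$, the inequality $z^2\ge2yz-y^2$ gives
$$c^\top M(T)c=\int(c^\top\Pi_Tg)^2\ge\int\bigl(2\psi\,c^\top\Pi_Tg-\psi^2\bigr)=\int\bigl(2\psi\,c^\top g-\psi^2\bigr)=E(D).$$
By (3), $E(T)\ge E(D)$. ∎

### A.2 Proof of Corollary 2

Take designs $D_1$ and $D_2$ of costs at most $J$ and $k$. Use $D_2$ on a share $\lambda=s/(J-k)$ of the data and $D_1$ on the rest. The combined cost is at most $J-s$. By (3), the combined efficiency is at least $(1-\lambda)E(D_1)+\lambda E(D_2)$. Theorem 1 now gives
$$E^{\rm c}_J\ge(1-\lambda)E^{\rm a}_J+\lambda E^{\rm a}_k.$$
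All terms are finite by Lemma 5, so this is (4). Since $E_0^{\rm a}=0$, (5) follows. ∎

### A.3 Proof of Theorem 3

Let $\psi_i=\Pi_{T_i}g$ and $\Phi(y,u)=y\,g(u)^\top+g(u)\,y^\top-yy^\top$. By (6), $\Phi[\psi_i]=M(T_i)$. The symmetric matrices form a space of dimension $q=(d+1)(d+2)/2$. Lemma 6 therefore gives $\psi$ with $\Phi[\psi]=M(D)$ and at most $J+(d+1)(d+2)-1$ jumps. For the set $T$ of Lemma 7,
$$M(T)-M(D)=\int(\Pi_Tg-\psi)(\Pi_Tg-\psi)^\top\succeq0.\qquad∎$$

### A.4 Proof of Theorem 4

We interpret a positive number divided by zero as $\infty$.

(i) For $J>s$, use a design of cost at most $\kappa$ on a share $(J-s)/\kappa$ of the data, and leave the rest idle. The cost is then at most $J-s$, and the efficiency is multiplied by that share. Theorem 1 gives the upper bound.

For the lower bound, let $J\ge s$ and fix an integer $k>\max\{\kappa,J\}$. Apply Lemma 8 with one block and $\nu_1=k-1$, so that $S^*(k)=k-1$ and $S^*(J-2d)=J-s$. Parts (a) and (c) of Lemma 9 give
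$$\sup_{f\in\mathcal U}\frac{E^{\rm a}_\kappa}{E^{\rm c}_J}\ge\frac{\kappa(1-1/k)}{J-s}.$$
Let $k\to\infty$. For the last assertion, take an integer $\kappa\ge1$ and $J=\kappa+2d$. The supremum is then $\kappa/(\kappa-1)>1$.

(ii) Parts (a) and (b) of Lemma 9 give $\rho_J\ge S_\zeta(J)/S_\zeta(J-2d)$ for every ramp. If $2\le J\le s$, the numerator is positive and the denominator is zero.

For $J>s$, the upper bound is (5). For the lower bound, apply Lemma 8 with $H=\lfloor J/s\rfloor$ and integers $\nu_l\ge2d$ satisfying $\sum_l(\nu_l+1)=J$. Then $S^*(J)=\sum_l\nu_l=\nu$.

Suppose $\sum_lk_l\le J-2d$. The shortfalls $z_l=(\nu_l+1-k_l)_+$ sum to at least $2d$, and block $l$ loses
$$\nu_l-\min\{\nu_l,(k_l-1)_+\}=\min\{\nu_l,z_l\}\ge\min\{2d,z_l\}.$$
The total loss is at least $2d$. Hence $S^*(J-2d)\le\nu-2d$, which proves the lower bound.

If $s\mid J$, then $\nu=2dJ/s$ and the bounds agree. In general $\nu=2dJ/s+O(1)$, which gives the expansion.

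(iii) Apply Lemma 8 with one block and $\nu_1=J-1$. It yields a ramp with $S_\zeta(J)>S_\zeta(J-1)$. Parts (a) and (b) of Lemma 9 then give $E^{\rm m}_J>E^{\rm c}_{J+2d-1}$ for small $\delta$. ∎
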